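# Iterative algorithms for monotone inclusion problems and fixed point problems under relative noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung's viscosity forward-backward scheme converges strongly to a point that is both a fixed point of a strictly pseudocontractive mapping and a zero of the sum of two monotone operators in a Hilbert space. We extend this theorem to evaluations of the composite operator that carry conditionally centered noise, bounded by $\sigma_n$ times the current residual. Under Jung's conditions, we prove convergence in $q$th mean ($q\ge2$) below an explicit noise level, which cannot be raised. For viscosity weights proportional to $(n+1)^{-s}$, $0<s<1$, and a constant weight $\beta$ on the current iterate, we find two thresholds for almost sure strong convergence on all problems. If the step sizes vary as Jung allows, nonincreasing noise levels are admissible if and only if $\sigma_n^2=O(1/\log n)$. If the step size and the noise level $\sigma$ are constant, the critical value of $(1-\beta)\sigma^2/\beta$ is $s/(2-3s)$ for $s\le1/2$ and $1$ for $s\ge1/2$. The behavior at the critical value itself is not decided. We apply the results to random block-coordinate and single-sample schemes.

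**MSC:** 47H05; 47H09; 47J25; 60G42; 62L20

**Keywords:** maximal monotone operator; strictly pseudocontractive mapping; viscosity approximation; relative noise; almost sure convergence; random sweeping

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Suppose that $A:C\to H$ is $\alpha$-inverse-strongly monotone, $B$ is maximal monotone with domain in $C$, and $T:C\to C$ is $k$-strictly pseudocontractive with fixed point set $F(T)$. We look for a point of

$$K=F(T)\cap(A+B)^{-1}0,$$

which is assumed to be nonempty. A contraction $f:C\to C$ with constant $l\in[0,1)$ selects one such point, namely the unique solution $\tilde x\in K$ of

$$\langle f(\tilde x)-\tilde x,\,y-\tilde x\rangle\le0,\quad\forall y\in K.\tag{1.1}$$

Put $S=\theta I+(1-\theta)T$ with $\theta\in[k,1)$, $J_\lambda=(I+\lambda B)^{-1}$ and $W_n=SJ_{\lambda_n}(I-\lambda_nA)$. Jung [1, Theorem 3.2] studied the following relative of the methods of Halpern [2] and Moudafi [3]:

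$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nW_nx_n,\qquad\gamma_n=1-\alpha_n-\beta_n.\tag{1.2}$$

He proved that $x_n\to\tilde x$ under the conditions

- (C1) $\alpha_n\to0$;
- (C2) $\sum_n\alpha_n=\infty$;
- (C3) $0<c\le\beta_n\le d<1$;
- (C4) $0<a\le\lambda_n\le b<2\alpha$ and $\lambda_{n+1}-\lambda_n\to0$.

For exact evaluations, the methods of [4, 5] dispense with conditions such as $\lambda_{n+1}-\lambda_n\to0$, and Sulaver [6] recently treated vanishing resolvent parameters in a related scheme. The usual results on inexact evaluations ask for errors that are summable or $o(\alpha_n)$; see [7, 8]. Random errors in anchored or regularized methods have been controlled by vanishing steps [9, 10] or by mini-batches [11, 12].

Another kind of error appears when only some randomly chosen coordinates of $W_nx_n-x_n$ are computed. This error has mean zero and is comparable in size to the residual $\|x_n-W_nx_n\|$. It is *relative random noise* in the sense of Polyak [13]; see also [14]. Without a viscosity term, Combettes and Pesquet [15] proved almost sure weak convergence of random coordinate iterations, and strong convergence under compactness assumptions. Accelerated residual bounds for other coordinate methods are given in [16].

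In this paper, we replace $W_nx_n$ in (1.2) by $W_nx_n+\xi_n$, where $\xi_n$ is conditionally centered, and project onto $C$. Suppose that $\|\xi_n\|\le\sigma_n\|x_n-W_nx_n\|$, and put $\nu_n=\gamma_n\sigma_n^2/\beta_n$. Our results include the following.

1. Under (C1)-(C4), $\mathbb E\|x_n-\tilde x\|^q\to0$ if $q\ge2$ and $(q-1)\limsup_n\nu_n<1$. The constant $1$ is best possible. The case $\sigma_n\equiv0$ is Jung's theorem.
2. Under (C1)-(C4), $x_n\to\tilde x$ almost surely if $\nu_n\log(2+\sum_{i\le n}\alpha_i)$ is bounded. If $\beta_n\equiv\beta$, $\alpha_n=\alpha_0(n+1)^{-s}$ with $0<s<1$, and $\{\sigma_n\}$ is nonincreasing, this condition is also necessary for convergence on all problems.
3. For the same weights, a constant step size permits a constant noise level. The critical value of $\lim_n\nu_n$ is $s/(2-3s)$ for $s\le1/2$ and $1$ for $s\ge1/2$. Below it, the iterates converge almost surely. Above it, they can be almost surely unbounded.

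Thus the regularity of $\{\lambda_n\}$, which is irrelevant for exact evaluations and for convergence in mean, matters for almost sure convergence. We know of no earlier determination of these thresholds, even for Halpern's iteration.

Several ingredients come from earlier work. Conditions of the form $\sum_n\alpha_n^{1+q/2}<\infty$ for noise with $q$ moments, and logarithmic conditions for bounded noise, are classical in stochastic approximation [17]. Here a finite critical $q$ occurs although the noise is bounded by the residual. The reason is that multiplicative noise creates power tails, as in Kesten's theory [18]. The deterministic residual estimate in Theorem 3.3 follows Sabach and Shtern [19].

## 2 Preliminaries and lemmas

The assumptions on $A$ and $T$ mean that $\alpha>0$, $k\in[0,1)$ and, for $x,y\in C$,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,$$
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2.$$

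We write $P_C$ for the metric projection, and we use the following standard facts [1, 20, 21].

- $S$ is nonexpansive and $F(S)=F(T)$.
- $J_\lambda$ is firmly nonexpansive, and $J_\lambda x=J_\mu\bigl(\frac\mu\lambda x+(1-\frac\mu\lambda)J_\lambda x\bigr)$ for $\lambda,\mu>0$.
- For $0<\lambda<2\alpha$, the mapping $R_\lambda=J_\lambda(I-\lambda A)$ is nonexpansive on $C$, and $F(R_\lambda)=(A+B)^{-1}0$.
- If $U$ is nonexpansive on $C$, $y_j\rightharpoonup y$ and $y_j-Uy_j\to0$, then $Uy=y$.
- If $t_1,t_2,t_3\ge0$ have sum $1$, then

$$\|t_1x+t_2y+t_3z\|^2\le t_1\|x\|^2+t_2\|y\|^2+t_3\|z\|^2-t_2t_3\|y-z\|^2.\tag{2.1}$$

Random vectors are strongly measurable on a probability space with a filtration $\{\mathcal F_n\}$. We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, and $\|\cdot\|_m$ is the $L^m$ norm. The lemmas of this section are known or elementary.

**Lemma 2.1** *Let $0<\lambda,\mu\le b<2\alpha$, $x\in C$ and $y\in(A+B)^{-1}0$. Then*

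$$\|R_\lambda x-y\|^2\le\|x-y\|^2-\Bigl(1-\frac b{2\alpha}\Bigr)\|x-R_\lambda x\|^2,\tag{2.2}$$
$$\|R_\lambda x-R_\mu x\|\le\frac{|\lambda-\mu|}\lambda\|x-R_\lambda x\|.\tag{2.3}$$

*Proof* Put $g=\lambda(Ax-Ay)$ and $h=x-R_\lambda x$. Firm nonexpansiveness and the assumption on $A$ give

$$\|R_\lambda x-y\|^2\le\|x-y\|^2-(2\alpha/\lambda-1)\|g\|^2-\|h-g\|^2.$$

Maximizing the right side over $g$ gives (2.2). The resolvent identity gives $R_\lambda x=J_\mu(x-\mu Ax-(1-\mu/\lambda)h)$, and (2.3) follows. □

The next lemma expresses the 2-smoothness of $L^q$; compare [22, 23].

**Lemma 2.2** *Let $2\le q<\infty$, $h\ge0$, $y\in H$, and let $\zeta\in L^q$ be a random vector with $\mathbb E\zeta=0$. Then*

$$\mathbb E\bigl(h+\|y+\zeta\|^2\bigr)^{q/2}\le\bigl(h+\|y\|^2+(q-1)\|\zeta\|_q^2\bigr)^{q/2}.$$

*Proof* By continuity we may take $h>0$. The function $g(t)=\mathbb E(h+\|y+t\zeta\|^2)^{q/2}$ is positive and of class $C^2$, with $g'(0)=0$. By the Cauchy-Schwarz and Hölder inequalities,

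$$g''(t)\le q(q-1)\,\mathbb E\bigl[(h+\|y+t\zeta\|^2)^{q/2-1}\|\zeta\|^2\bigr]\le q(q-1)g(t)^{1-2/q}\|\zeta\|_q^2.$$

Hence $(g^{2/q})''\le\frac2qg^{2/q-1}g''\le2(q-1)\|\zeta\|_q^2$. Integrate twice over $[0,1]$. □

**Lemma 2.3** *Let $t_n\ge0$, $\alpha_n\in(0,1)$, $\mu\in(0,1]$ and $\varepsilon,M\ge0$.*

(i) *If $\sum_n\alpha_n=\infty$ and $t_{n+1}\le(1-\mu\alpha_n)t_n+\mu\alpha_n\varepsilon$ for large $n$, then $\limsup_nt_n\le\varepsilon$.*

(ii) *If $\limsup_n(\alpha_n-\alpha_{n+1})/\alpha_n^2<\mu$ and $t_{n+1}\le(1-\mu\alpha_n)t_n+M\alpha_n^2$ for large $n$, then $t_n=O(\alpha_n)$.*

*Proof* For (i), iterate the inequality satisfied by $t_n-\varepsilon$. For (ii), take $\mu'<\mu$ with $\alpha_{n+1}\ge\alpha_n-\mu'\alpha_n^2$ for large $n$. If $L\ge M/(\mu-\mu')$, then $t_n\le L\alpha_n$ implies $t_{n+1}\le L\alpha_{n+1}$ for such $n$. □

**Lemma 2.4** [24] *Let $X_n,Z_n\ge0$ be adapted and integrable. If $\mathbb E_nX_{n+1}\le X_n+Z_n$ and $\sum_n\mathbb EZ_n<\infty$, then $\{X_n\}$ converges almost surely.*

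**Lemma 2.5** *Let $V_0,\dots,V_N\ge0$ be adapted and integrable, and let $\tau\le N$ be a stopping time. Suppose that $\mathbb E_nV_{n+1}\ge V_n+h$ and $V_{n+1}\le M$ on $\{\tau>n\}$, where $h,M>0$. Then $\mathbb P(\tau=N)\le M/(hN)$.*

*Proof* Summing the increments before $\tau$ gives $h\,\mathbb E\tau\le\mathbb E(V_\tau-V_0)\le M$. □

## 3 Iterative schemes

From now on, $C,A,B,T,S,f$ and $\tilde x$ are as in Section 1. We call such data, with $K\ne\emptyset$, a *problem*. We always assume that

$$\alpha_n,\beta_n\in(0,1),\qquad\gamma_n=1-\alpha_n-\beta_n\ge0,\qquad0<a\le\lambda_n\le b<2\alpha.$$

Starting from a deterministic $x_0\in C$, we consider the scheme

$$x_{n+1}=P_C\bigl(\alpha_nf(x_n)+\beta_nx_n+\gamma_n(W_nx_n+\xi_n)\bigr),\quad n\ge0.\tag{3.1}$$

Put $D_n=I-W_n$. For $2\le q\le\infty$ and deterministic $\sigma_n,e_n\ge0$, the noise condition is

- (N$_q$) $\xi_n$ is $\mathcal F_{n+1}$-measurable, $\mathbb E_n\xi_n=0$ and $(\mathbb E_n\|\xi_n\|^q)^{1/q}\le\sigma_n\|D_nx_n\|+e_n$.

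For $q=\infty$, the left side of the last inequality is $\|\xi_n\|$. By induction, (N$_q$) implies $x_n\in L^q$. We write

$$Q_n=\alpha_nf+\beta_nI+\gamma_nW_n,\quad\nu_n=\frac{\gamma_n\sigma_n^2}{\beta_n},\quad\Lambda_n=2+\sum_{i=0}^n\alpha_i,\quad\kappa=\frac{1-l}2.$$

The first two theorems need only the following consequence of (C1)-(C3):

- (D) $\sum_n\alpha_n=\infty$ and $\alpha_n=o(\beta_n\gamma_n)$.

Suppose that (N$_q$) holds with $q<\infty$. Apply Lemma 2.2 to the conditional law of $\gamma_n\xi_n$. Since $P_C$ is nonexpansive, for deterministic $z\in C$ and $h\ge0$ we get

$$\mathbb E_n\bigl(h+\|x_{n+1}-z\|^2\bigr)^{q/2}\le\Bigl(h+\|Q_nx_n-z\|^2+(q-1)\gamma_n^2\bigl(\sigma_n\|D_nx_n\|+e_n\bigr)^2\Bigr)^{q/2}.\tag{3.2}$$

Also, (2.1) and $l^2\le l$ show that, for $x,y\in C$,

$$\|Q_nx-Q_ny\|^2\le(1-2\kappa\alpha_n)\|x-y\|^2-\beta_n\gamma_n\|D_nx-D_ny\|^2.\tag{3.3}$$

### 3.1 Strong convergence in mean

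The noisy iterates need not be bounded, so we first prove an estimate that is uniform on $C$.

**Lemma 3.1** *Assume* (D)*, and let $\varepsilon\in(0,1)$. There is $N$ such that, for all $n\ge N$ and $x\in C$,*

$$\|Q_nx-\tilde x\|^2\le(1-\kappa\alpha_n)\|x-\tilde x\|^2+\varepsilon\kappa\alpha_n-(1-\varepsilon)\beta_n\gamma_n\|D_nx\|^2.$$

*Proof* Put $v=f(\tilde x)-\tilde x$. We claim that, for some $L$ and all $n$ and $x\in C$,

$$2\langle v,x-\tilde x\rangle+2\|v\|\|D_nx\|\le\frac\kappa2\bigl(\varepsilon+\|x-\tilde x\|^2\bigr)+L\|D_nx\|^2.\tag{3.4}$$

Otherwise, for each $j$, some pair $(n_j,y_j)$ violates (3.4) with $L=j$. The left side is at most $6\|v\|\|x-\tilde x\|$. Hence $\{y_j\}$ is bounded and $D_{n_j}y_j\to0$. By (2.2),

$$\Bigl(1-\frac b{2\alpha}\Bigr)\|y_j-R_{\lambda_{n_j}}y_j\|^2\le\|y_j-\tilde x\|^2-\|W_{n_j}y_j-\tilde x\|^2\to0.$$

It follows that $y_j-Sy_j\to0$, and (2.3) gives $y_j-R_ay_j\to0$. A weak cluster point $y$ of $\{y_j\}$ therefore lies in $K$. It also satisfies $2\langle v,y-\tilde x\rangle\ge\kappa\varepsilon/2$, contrary to (1.1). This proves (3.4).

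Now put $r=\|x-\tilde x\|$ and $w=Q_nx-Q_n\tilde x$. Then $Q_nx-\tilde x=w+\alpha_nv$ and $\|w-(x-\tilde x)\|\le2\alpha_nr+\|D_nx\|$. By (3.4),

$$\|Q_nx-\tilde x\|^2\le\|w\|^2+\frac\kappa2\alpha_n(\varepsilon+r^2)+L\alpha_n\|D_nx\|^2+\alpha_n^2\bigl(4\|v\|r+\|v\|^2\bigr).$$

For large $n$, the last term is at most $\frac\kappa2\alpha_n(\varepsilon+r^2)$ for every $r\ge0$, and $L\alpha_n\le\varepsilon\beta_n\gamma_n$. Bounding $\|w\|^2$ by (3.3) finishes the proof. □

**Theorem 3.1** *Let $2\le q<\infty$. Assume* (D)*,* (N$_q$) *and*

$$(q-1)\limsup_{n\to\infty}\nu_n<1,\qquad\gamma_n^2e_n^2=o(\alpha_n).$$

*Then the sequence* (3.1) *satisfies $\mathbb E\|x_n-\tilde x\|^q\to0$.*

*Proof* Since $\gamma_n^2\sigma_n^2=\nu_n\beta_n\gamma_n$, Young's inequality gives $\eta\in(0,1)$ and $M_1$ such that, for large $n$,

$$(q-1)\gamma_n^2(\sigma_nt+e)^2\le(1-\eta)\beta_n\gamma_nt^2+M_1\gamma_n^2e^2,\quad\forall t,e\ge0.\tag{3.5}$$

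Let $0<\varepsilon\le\eta$ and $X_n=\|x_n-\tilde x\|^2$. By (3.2), (3.5) and Lemma 3.1, for large $n$,

$$\mathbb E_nX_{n+1}^{q/2}\le\bigl((1-\kappa\alpha_n)X_n+2\varepsilon\kappa\alpha_n\bigr)^{q/2}.$$

Minkowski's inequality gives $\|X_{n+1}\|_{q/2}\le(1-\kappa\alpha_n)\|X_n\|_{q/2}+2\varepsilon\kappa\alpha_n$. By Lemma 2.3(i), $\limsup_n\|X_n\|_{q/2}\le2\varepsilon$. Let $\varepsilon\to0$. □

**Remark 3.1** Taking $\xi_n=0$ recovers [1, Theorem 3.2]. The errors allowed here need not be summable or $o(\alpha_n)$. For instance, let $C=H=\mathbb R$, $W_n=0$, $f\equiv1$ and $\xi_n=\pm\sigma|x_n|$, with independent fair signs and a small $\sigma>0$. Then $|x_{n+1}|+(1+\sigma)|x_n|\ge\alpha_n$. Both error conditions therefore fail under (C1)-(C3) when $\{\alpha_n\}$ is nonincreasing.

### 3.2 Almost sure strong convergence

We first allow arbitrary step sizes in $[a,b]$.

**Theorem 3.2** *Assume* (D)*,* (N$_\infty$) *and*

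$$\sup_n\nu_n\log\Lambda_n<\infty,\qquad\gamma_n^2e_n^2\log\Lambda_n=o(\alpha_n).$$

*Then the sequence* (3.1) *converges strongly to $\tilde x$ almost surely.*

*Proof* Take $M_2\ge1$ with $\nu_n\log\Lambda_n\le M_2$ for all $n$. Put $\Gamma=\exp(16M_2)$ and $X_n=\|x_n-\tilde x\|^2$.

Step 1. We divide the indices into blocks. Let $n_1=0$, and let $n_{j+1}$ be the first $n>n_j$ for which

$$\pi_{j,n}:=\prod_{i=n_j}^{n-1}(1-\kappa\alpha_i)\le\frac1{2\Gamma}.$$

Each factor is at least $1/2$, so $\pi_{j,n}\ge1/(4\Gamma)$ for $n_j\le n\le n_{j+1}$. The sum of $\kappa\alpha_i$ over a block is at least $1-\pi_{j,n_{j+1}}\ge1/2$. Hence $\Lambda_n\ge j$ for $n\ge n_j$.

Step 2. On the $j$th block, we use the exponent $q_j=2m_j$, where $m_j=(\log j)/(8M_2)$. There $q_j\nu_n\le1/4$. Fix $\varepsilon\in(0,1/2]$. For large $j$, we have $q_j\ge2$ and, throughout the block,

$$(q_j-1)\gamma_n^2\bigl(\sigma_n\|D_nx_n\|+e_n\bigr)^2\le\tfrac12\beta_n\gamma_n\|D_nx_n\|^2+\varepsilon\kappa\alpha_n.$$

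By (3.2) and Lemma 3.1, for every $h\ge0$,

$$\mathbb E_n(h+X_{n+1})^{m_j}\le\bigl(h+(1-\kappa\alpha_n)X_n+2\varepsilon\kappa\alpha_n\bigr)^{m_j}.\tag{3.6}$$

Step 3. Fix such a $j$. For $n_j\le n\le n_{j+1}$, put

$$h_n=2\varepsilon(4\Gamma\pi_{j,n}-1)\ge0,\qquad Y_n=\frac{h_n+X_n}{\pi_{j,n}}.$$

We have $h_{n+1}+2\varepsilon\kappa\alpha_n=(1-\kappa\alpha_n)h_n$. So (3.6) shows that $(Y_n/Y_{n_j})^{m_j}$ is a nonnegative supermartingale with initial value $1$. The maximal inequality gives

$$\mathbb P\Bigl(\max_{n_j\le n\le n_{j+1}}Y_n\ge\Gamma Y_{n_j}\Bigr)\le\Gamma^{-m_j}=j^{-2}.$$

Step 4. By the Borel-Cantelli lemma, almost surely, for all large $j$,

$$X_n\le\Gamma\pi_{j,n}(X_{n_j}+8\Gamma\varepsilon),\quad n_j\le n\le n_{j+1}.$$

In particular, $X_{n_{j+1}}\le\frac12X_{n_j}+4\Gamma\varepsilon$. Thus $\limsup_jX_{n_j}\le8\Gamma\varepsilon$, and then $\limsup_nX_n\le16\Gamma^2\varepsilon$. Since $\Gamma$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ along a sequence proves the theorem. □

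The noise level need not decay if the parameters are more regular. We use the condition

- (C5) $\limsup_n|\alpha_{n+1}-\alpha_n|/\alpha_n^2<1-l$ and $|\beta_{n+1}-\beta_n|+|\lambda_{n+1}-\lambda_n|=O(\alpha_n^2)$.

Its first part holds for $\alpha_n=\alpha_0(n+1)^{-s}$ with $0<s<1$. It also holds for $\alpha_n=c_0/(n+n_0)$ with $c_0>1/(1-l)$.

**Theorem 3.3** *Let $2\le q<\infty$. Assume* (C1)-(C3)*,* (C5) *and* (N$_q$)*, with $e_n=O(\alpha_n)$ and $(q-1)\limsup_n\nu_n<1$. Let $\{x_n\}$ be given by* (3.1)*, and let $\bar x_0=x_0$, $\bar x_{n+1}=Q_n\bar x_n$. Then*

$$\|x_n-\bar x_n\|_q=O(\sqrt{\alpha_n}),\qquad\sum_{i=n}^{2n}\mathbb E\|D_ix_i\|^2=O\Bigl(\alpha_n+\sum_{i=n}^{2n}\alpha_i^2\Bigr).\tag{3.7}$$

*If also $\sum_n\alpha_n^{1+q/2}<\infty$, then $\{x_n\}$ converges strongly to $\tilde x$ almost surely.*

*Proof* Step 1. We show that $\|D_n\bar x_n\|=O(\alpha_n)$. By Theorem 3.1 with zero noise, $\bar x_n\to\tilde x$. By (2.3) and (C5), $\|Q_{n+1}\bar x_{n+1}-Q_n\bar x_{n+1}\|=O(\alpha_n^2)$. Since $Q_n$ has Lipschitz constant $1-(1-l)\alpha_n$,

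$$\|\bar x_{n+2}-\bar x_{n+1}\|\le\bigl(1-(1-l)\alpha_n\bigr)\|\bar x_{n+1}-\bar x_n\|+O(\alpha_n^2).$$

Lemma 2.3(ii) gives $\|\bar x_{n+1}-\bar x_n\|=O(\alpha_n)$. The assertion follows from $\liminf_n\gamma_n>0$ and

$$\gamma_nD_n\bar x_n=\bar x_n-\bar x_{n+1}+\alpha_n\bigl(f(\bar x_n)-\bar x_n\bigr).$$

Step 2. We prove (3.7). Put $m=q/2$, $X_n=\|x_n-\bar x_n\|^2$ and $t_n=\|D_nx_n-D_n\bar x_n\|$. The sequence $\{\sigma_n\}$ is bounded, so Step 1 gives

$$\sigma_n\|D_nx_n\|+e_n\le\sigma_nt_n+O(\alpha_n).$$

Use (3.2) with $z=\bar x_{n+1}$, together with (3.3) and (3.5). For some $M_3$ and large $n$,

$$\mathbb E_nX_{n+1}^m\le\Bigl(\bigl(1-(1-l)\alpha_n\bigr)X_n-\eta\beta_n\gamma_nt_n^2+M_3\alpha_n^2\Bigr)^m,\tag{3.8}$$

where the base on the right is nonnegative. Minkowski's inequality and Lemma 2.3(ii) give $\|X_n\|_m=O(\alpha_n)$. By Jensen's inequality, (3.8) also gives

$$\eta\beta_n\gamma_n\mathbb Et_n^2\le\mathbb EX_n-\mathbb EX_{n+1}+M_3\alpha_n^2.$$

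Summing and using Step 1, we obtain the second estimate in (3.7).

Step 3. We prove almost sure convergence. By (3.8) and the mean value theorem, for large $n$,

$$\mathbb E_nX_{n+1}^m\le X_n^m+Z_n,\qquad Z_n=mM_3\alpha_n^2\bigl(X_n+M_3\alpha_n^2\bigr)^{m-1}.$$

Step 2 gives $\mathbb EZ_n=O(\alpha_n^{1+m})$, which is summable by hypothesis. By Lemma 2.4, $\{X_n^m\}$ converges almost surely. The limit is zero by Fatou's lemma. Since $\bar x_n\to\tilde x$, we conclude that $x_n\to\tilde x$ almost surely. □

**Remark 3.2** For $\alpha_n=c_0/(n+n_0)$ with $c_0>1/(1-l)$, (3.7) says that the average of $\mathbb E\|D_ix_i\|^2$ over $n\le i\le2n$ is $O(n^{-2})$. In this averaged sense, the noise does not affect the $O(1/n)$ residual rate of [19].

### 3.3 Sharpness of the conditions

In this subsection, $\beta_n\equiv\beta$, $\gamma=1-\beta$, $0<\alpha_n<\gamma$, $\alpha_n\to0$ and $e_n=0$. The variables $\chi_n$ are independent and uniform on $\{-1,1\}$, and $\mathcal F_n$ is generated by $\chi_0,\dots,\chi_{n-1}$. We regard $\mathbb C$ and the complex space $\ell^2$ as real Hilbert spaces.

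In every example, $C=H$, $A=0$, $\theta=0$, $f$ is constant, and $T$ is linear and nonexpansive.

**Theorem 3.4** *Let $\sigma_n\equiv\sigma>0$ and $\nu=\gamma\sigma^2/\beta$. In each case below, there are a problem with $A=B=0$ and a noise satisfying* (N$_\infty$) *for which* (3.1) *has the stated behavior.*

(i) *If $q\ge2$ and $(q-1)\nu>1$, then $\mathbb E\|x_n\|^q\to\infty$.*

(ii) *If $\nu>1$, then $\|x_n\|\to\infty$ surely.*

(iii) *If $\nu\le1$, $\{\alpha_n\}$ is nonincreasing and $\sum_n\alpha_n^t=\infty$ for some $t>\frac32+\frac1{2\nu}$, then $\sup_n\|x_n\|=\infty$ almost surely.*

*Proof* Let $|\omega|=1$ and $\delta=|1-\omega|$. Then $\mu_n=|\beta+\gamma_n\omega|$ satisfies

$$\mu_n^2=(1-\alpha_n)^2-\beta\gamma_n\delta^2.$$

For $q\ge2$, put $\psi(r,g)=\frac12(|r+g|^q+|r-g|^q)$. This function is homogeneous of degree $q$ and nondecreasing in $g\ge0$. As $\delta\to0$ and $\alpha_n/\delta^2\to0$, Taylor's formula gives

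$$\psi(\mu_n,\gamma_n\sigma\delta)=1+\frac q2\beta\gamma\bigl((q-1)\nu-1\bigr)\delta^2+o(\delta^2).\tag{3.9}$$

For (i) and (ii), take $H=\mathbb C$, $Tx=\omega x$, $f\equiv0$ and $x_0=1$. Let $v_n$ be a unit vector in the direction of $(\beta+\gamma_n\omega)x_n$. Here and below, the zero vector is assigned a fixed direction.

With $\xi_n=\chi_n\sigma\delta|x_n|v_n$, we have

$$\mathbb E|x_{n+1}|^q=\psi(\mu_n,\gamma_n\sigma\delta)\,\mathbb E|x_n|^q.$$

In case (i), for a small fixed $\delta>0$, these positive factors tend to a limit greater than $1$.

With $\xi_n=\mathrm i\chi_n\sigma\delta|x_n|v_n$, we have $|x_{n+1}|^2=(\mu_n^2+\gamma_n^2\sigma^2\delta^2)|x_n|^2$. These factors tend to $1+\beta\gamma(\nu-1)\delta^2$, which proves (ii).

We prove (iii) in three steps.

Step 1. We construct the problem. Choose $q>1+1/\nu\ge2$ and $\eta\in(0,1)$ such that

$$t':=1-\eta+\frac q2(1+\eta)<t.$$

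For $j\ge1$, put $h_j=2^{-j}$ and $I_j=\{n\ge1:h_j\le\alpha_n<2h_j\}$. These sets are disjoint finite intervals. Let $N_j$ be the number of elements of $I_j$. Since $\sum_jN_jh_j^t=\infty$, the set

$$\mathcal J=\{j:N_jh_j^{t'}\ge j^{q+2}\}$$

is infinite. Put $\delta_j=h_j^{(1-\eta)/2}$, and choose $|\omega_j|=1$ with $|1-\omega_j|=\delta_j$. On $H=\mathbb R\oplus\ell^2$, define

$$T\bigl(y,(z^j)_j\bigr)=\bigl(0,(\omega_jz^j)_j\bigr),\qquad f\equiv(1,0),\qquad x_0=0.$$

Then $K=\{0\}$. Write $x_n=(y_n,z_n)$. For $n\in I_j$, put $r_n=|z_n^j|$ and

$$\xi_n=\chi_n\sigma\max\{h_j,\delta_jr_n\}\,v_n,$$

where $v_n$ is the unit vector of the $j$th complex coordinate plane in the direction of $(\beta+\gamma_n\omega_j)z_n^j$. For all other $n$, put $\xi_n=0$.

Since $y_{n+1}=\alpha_n+\beta y_n$, we have $y_n\ge\alpha_n$ for $n\ge1$. Hence $\|x_n-Tx_n\|\ge\max\{h_j,\delta_jr_n\}$ on $I_j$, and (N$_\infty$) holds.

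Step 2. We find a function with positive drift on $I_j$. Fix a large $j$, keep the notation $r_n=|z_n^j|$, and put $\rho=h_j/\delta_j$. The positive constants $c_i$ below do not depend on $j$. For $n\in I_j$,

$$r_{n+1}=\bigl|\mu_nr_n+\chi_n\gamma_n\sigma\delta_j\max\{\rho,r_n\}\bigr|,$$

where $\mu_n$ is formed with $\omega_j$. Since $\alpha_n<2h_j=o(\delta_j^2)$, (3.9) and the formula for $\mu_n^2$ give

$$\mathbb E_nr_{n+1}^q\ge(1+c_1\delta_j^2)r_n^q,\qquad\mathbb E_nr_{n+1}^2\ge(1-\delta_j^2)r_n^2+2c_2\delta_j^2\rho^2.$$

Put $c_3=c_1c_2^{q/2-1}$ and $V_n=r_n^q+c_3\rho^{q-2}r_n^2$. With $w=r_n/\rho$,

$$\mathbb E_nV_{n+1}-V_n\ge\delta_j^2\rho^q\bigl(c_1w^q-c_3w^2+2c_2c_3\bigr).$$

If $w^2\le c_2$, the bracket is at least $c_2c_3$. The same holds if $w^2>c_2$, because then $c_1w^q\ge c_3w^2$. Since $\delta_j^2\rho^q=h_j^{t'}$, we obtain

$$\mathbb E_nV_{n+1}\ge V_n+c_2c_3h_j^{t'},\quad n\in I_j.$$

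Step 3. Stop the $N_j$ steps of $I_j$ as soon as $r_n\ge j$. Before stopping, $r_{n+1}\le(1+\sigma)j$, and so $V_{n+1}\le c_4j^q$. For large $j\in\mathcal J$, Lemma 2.5 bounds the probability that $r_n$ does not reach $j$ by

$$\frac{c_4j^q}{c_2c_3N_jh_j^{t'}}=O(j^{-2}).$$

The Borel-Cantelli lemma now gives $\sup_n\|x_n\|=\infty$ almost surely. □

The next result shows that (C5) cannot be replaced by (C4) in Theorem 3.3, even if the step sizes converge.

**Theorem 3.5** *Let $\alpha_n=\alpha_0(n+1)^{-s}$ with $0<s<1$. Let $\{\sigma_n\}$ be nonincreasing with $\sup_{n\ge1}\sigma_n^2\log n=\infty$. Then there are a problem with $\alpha=1$, step sizes $\lambda_n\in[1/2,3/2]$ with $\lambda_n\to1$, and a noise satisfying* (N$_\infty$) *such that*

$$\limsup_{n\to\infty}\|x_n-\tilde x\|\ge1\quad\text{almost surely}.$$

*Proof* Step 1. We construct the problem. By the assumptions on $\{\sigma_n\}$, we can choose integers $N_j$, $j\ge1$, with

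$$N_{j+1}>3N_j,\qquad h_j:=\alpha_{N_j}\le j^{-2},\qquad\sigma_{3N_j}^2\log N_j\ge j^6.$$

For $N_j\le n<3N_j$, put $\lambda_n=1+(-1)^n/(2j)$, and note that $h_j/3\le\alpha_n\le h_j$. For all other $n$, put $\lambda_n=1$.

Let $\delta_j=\sqrt{h_j/j}$, so that $j\delta_j\to0$, and let $u=(1/j)_j\in\ell^2$. On $H=\ell^2\oplus\ell^2$, define

$$B(z,\zeta)=\bigl((\mathrm i\delta_jz^j)_j,0\bigr),\qquad T(z,\zeta)=\bigl((\exp(\mathrm i\delta_j)z^j)_j,\zeta\bigr),\qquad f\equiv(u,0).$$

The operator $B$ is bounded and skew, hence maximal monotone. We have $K=\{0\}\oplus\ell^2$ and $\tilde x=0$. Put $\Sigma(z,\zeta)=(\zeta,z)$, take $x_0=0$, and let

$$\xi_n=\chi_n\sigma_n\Sigma(W_nx_n-x_n).\tag{3.10}$$

Then (N$_\infty$) holds. The first component of $\xi_n$ is zero, so in $x_n=(z_n,\zeta_n)$ the sequence $\{z_n\}$ is deterministic.

Step 2. We estimate $z_n^j$. The mapping $W_n$ multiplies this coordinate by $w_n=\exp(\mathrm i\delta_j)/(1+\mathrm i\lambda_n\delta_j)$. Thus $p_n=jz_n^j$ satisfies

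$$p_{n+1}=\alpha_n+(\beta+\gamma_nw_n)p_n,\qquad|\beta+\gamma_nw_n|\le1-\alpha_n.\tag{3.11}$$

In particular, $|p_n|\le1$. For $N_j\le n<3N_j$,

$$w_n-1=-\frac{\mathrm i(-1)^n\delta_j}{2j}+O(\delta_j^2).\tag{3.12}$$

By substitution, $\hat p_n=1+\mathrm i(-1)^n\gamma\delta_j/(4j)$ satisfies the recursion in (3.11) on this interval, up to an error $O(\delta_j^2+h_j\delta_j)$. Therefore, uniformly for $2N_j\le n<3N_j$,

$$|p_n-\hat p_n|\le3\exp(-h_jN_j/3)+O(1/j+\delta_j).$$

Since $s<1$, we have $h_jN_j\to\infty$. Hence $z_n^j=(1+o(1))/j$ on these intervals as $j\to\infty$.

Step 3. Put $Y_n=\operatorname{Im}\zeta_n^j$. Then

$$Y_{n+1}=(1-\alpha_n)Y_n+\chi_ng_n,\qquad g_n=\gamma_n\sigma_n\operatorname{Im}\bigl((w_n-1)z_n^j\bigr).$$

For $2N_j\le n<3N_j$, Step 2 and (3.12) give

$$g_n^2=(1+o(1))\frac{\gamma^2\sigma_n^2h_j}{4j^5}.$$

Put $L=64(\log N_j)/(\gamma^2j)$. For large $j$, the choice of $N_j$ yields

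$$L\ge1,\qquad Lh_j\le\tfrac12,\qquad8h_j/L\le g_n^2\le1.$$

Let $V_n=\cosh(LY_n)$. If $|Y_n|<1$, then $V_{n+1}\le\exp(2L)$ and

$$\mathbb E_nV_{n+1}=\cosh\bigl(L(1-\alpha_n)Y_n\bigr)\cosh(Lg_n)\ge(1-Lh_j)(1+4Lh_j)V_n\ge V_n+h_j.$$

By Lemma 2.5,

$$\mathbb P\Bigl(\max_{2N_j\le n\le3N_j}|Y_n|<1\Bigr)\le\frac{\exp(2L)}{h_jN_j}=N_j^{s-1+o(1)}.$$

These bounds are summable, since $N_j\ge3^{j-1}$. As $\|x_n\|\ge|Y_n|$, the Borel-Cantelli lemma finishes the proof. □

We can now state the two thresholds.

**Corollary 3.1** *Let $\beta_n\equiv\beta$, $e_n=0$ and $\alpha_n=\alpha_0(n+1)^{-s}$, where $0<s<1$ and $0<\alpha_0<1-\beta$.*

(i) *Let $\{\sigma_n\}$ be nonincreasing. Then $x_n\to\tilde x$ almost surely for every problem, all step sizes satisfying* (C4) *and every noise satisfying* (N$_\infty$) *if and only if $\sigma_n^2=O(1/\log n)$.*

(ii) *Let $\{\lambda_n\}$ be constant and $\sigma_n\equiv\sigma$. Put*

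$$\nu=\frac{(1-\beta)\sigma^2}\beta,\qquad\nu_*=\begin{cases}s/(2-3s),&0<s\le1/2,\\1,&1/2\le s<1.\end{cases}$$

*If $\nu<\nu_*$, then $x_n\to\tilde x$ almost surely for every problem and every noise satisfying* (N$_\infty$)*. If $\nu>\nu_*$, then $\{x_n\}$ is almost surely unbounded for some problem and some such noise.*

*Proof* Part (i) combines Theorems 3.2 and 3.5.

In (ii), suppose first that $\nu<\nu_*$. Then there is $q\ge2$ with $q>2/s-2$ and $(q-1)\nu<1$, so Theorem 3.3 applies. If $\nu>1$, use Theorem 3.4(ii). If $\nu_*<\nu\le1$, then $1/s>\frac32+\frac1{2\nu}$, and Theorem 3.4(iii) applies with $t=1/s$. □

**Remark 3.3** (1) We do not decide the case $\nu=\nu_*$, or whether the logarithmic condition of Theorem 3.2 is necessary when $s=1$. The examples in Theorems 3.4(iii) and 3.5 are infinite-dimensional.

(2) The centering of the noise cannot be omitted. Replace $\chi_n$ by $1$ in the example for Theorem 3.4(i). Then $|x_{n+1}|/|x_n|$ tends to $\sqrt{1-\beta\gamma\delta^2}+\gamma\sigma\delta$. For every $\sigma>0$, this exceeds $1$ when $\delta$ is small.

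## 4 Applications

Let $H=H_1\oplus\cdots\oplus H_N$. At step $n$, select a random set of these subspaces, independently of the past, so that each is selected with probability $p\in(0,1]$. Let $E_n$ be the orthogonal projection onto the sum of the selected subspaces. Using this random sweeping, as in [15], we consider

$$x_{n+1}=P_C\bigl(x_n+\alpha_n(f(x_n)-x_n)+\tau_nE_n(W_nx_n-x_n)\bigr).\tag{4.1}$$

**Theorem 4.1** *Let $\alpha_n,\tau_n>0$ satisfy $\alpha_n+p\tau_n<1$, $\limsup_n\tau_n<1$, $\sum_n\alpha_n=\infty$ and $\alpha_n=o(\tau_n)$. Then the sequence* (4.1) *satisfies $\mathbb E\|x_n-\tilde x\|^2\to0$. It also converges strongly to $\tilde x$ almost surely in each of the following cases:*

(i) *$\{\tau_n\log\Lambda_n\}$ is bounded;*

(ii) *$\{\tau_n\}$ and $\{\lambda_n\}$ are constant, $\sum_n\alpha_n^2<\infty$ and $\limsup_n|\alpha_{n+1}-\alpha_n|/\alpha_n^2<1-l$.*

*Proof* The scheme is (3.1) with $\gamma_n=p\tau_n$ and $\xi_n=(p^{-1}E_n-I)(W_nx_n-x_n)$. Condition (D) holds, and

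$$\mathbb E_n\xi_n=0,\qquad\mathbb E_n\|\xi_n\|^2=(p^{-1}-1)\|D_nx_n\|^2.$$

Thus (N$_2$) holds with $e_n=0$ and $\nu_n=(1-p)\tau_n/(1-\alpha_n-p\tau_n)$. Since $\limsup_n\nu_n<1$, Theorem 3.1 gives convergence in mean square, and Theorem 3.3 gives (ii).

Condition (N$_\infty$) holds with $\sigma_n=1/p$, for which $\nu_n=O(\tau_n)$. So Theorem 3.2 gives (i). □

**Remark 4.1** Almost sure convergence of (4.1) does require an additional hypothesis. In Theorem 3.5, take $\sigma_n\equiv1$ and $\beta=3/4$. The operators $(I\pm\Sigma)/2$ are complementary orthogonal projections. Hence (3.10) is the noise produced by selecting one of two subspaces with a fair coin, with $\tau_n=2\gamma_n\to1/2$. The resulting sequence converges in mean square, but with probability one it does not converge in norm.

Finally, suppose that $T$ is available only through unbiased samples.

**Theorem 4.2** *Let $C$ be bounded. Put $y_n=J_{\lambda_n}(x_n-\lambda_nAx_n)$ and*

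$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_n\bigl(\theta y_n+(1-\theta)v_n\bigr),$$

*where $v_n\in C$ is $\mathcal F_{n+1}$-measurable and $\mathbb E_nv_n=Ty_n$. If* (D) *holds and $\gamma_n^2\log\Lambda_n=o(\alpha_n)$, then $\{x_n\}$ converges strongly to $\tilde x$ almost surely.*

*Proof* Apply Theorem 3.2 with $\xi_n=(1-\theta)(v_n-Ty_n)$, $\sigma_n=0$ and $e_n=\operatorname{diam}C$. □

**Remark 4.2** (1) Theorem 4.2 uses one sample per step. It allows weights that are not square summable, such as $\alpha_n=n^{-1/2}$ and $\gamma_n=n^{-1/3}$ for large $n$.

(2) If $B$ is the normal cone operator of $C$, then $J_\lambda=P_C$, and the convergence theorems apply to the Hartman-Stampacchia variational inequality coupled with $F(T)$. The reduction in [1, Section 4] gives the corresponding results for equilibrium problems. If $0\in C$ and $f\equiv0$, the limit is the point of $K$ with least norm.

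## References

1. Jung, JS: Iterative algorithms for monotone inclusion problems, fixed point problems and minimization problems. Fixed Point Theory Appl. **2013**, 272 (2013)
2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
3. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
4. Maingé, PE: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. Comput. Math. Appl. **59**, 74-79 (2010)
5. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742-750 (2012)
6. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
7. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
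8. Boikanyo, OA, Moroşanu, G: Inexact Halpern-type proximal point algorithm. J. Glob. Optim. **51**, 11-26 (2011)
9. Koshal, J, Nedić, A, Shanbhag, UV: Regularized iterative stochastic approximation methods for stochastic variational inequality problems. IEEE Trans. Autom. Control **58**, 594-609 (2013)
10. Kassing, S, Weissmann, S, Döring, L: Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. Preprint (2025)
11. Bravo, M, Contreras, JP: Stochastic Halpern iteration in normed spaces and applications to reinforcement learning. Preprint (2024)
12. Iiduka, H: Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems. arXiv:2604.21443 (2026)
13. Polyak, BT: Introduction to Optimization. Optimization Software, New York (1987)
14. Lin, T, Zhou, Z, Mertikopoulos, P, Jordan, MI: Finite-time last-iterate convergence for multi-agent learning in games. In: Proceedings of the 37th International Conference on Machine Learning (2020)
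15. Combettes, PL, Pesquet, JC: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. **25**, 1221-1248 (2015)
16. Tran-Dinh, Q, Luo, Y: Randomized block-coordinate optimistic gradient algorithms for root-finding problems. Preprint (2023)
17. Benaïm, M: Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Lecture Notes in Mathematics, vol. 1709, pp. 1-68. Springer, Berlin (1999)
18. Kesten, H: Random difference equations and renewal theory for products of random matrices. Acta Math. **131**, 207-248 (1973)
19. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
20. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
21. Zhou, H: Convergence theorems of fixed points for $k$-strict pseudo-contractions in Hilbert spaces. Nonlinear Anal. **69**, 456-462 (2008)
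22. Pinelis, I: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679-1706 (1994)
23. Rio, E: Moment inequalities for sums of dependent random variables under projective conditions. J. Theor. Probab. **22**, 146-163 (2009)
24. Robbins, H, Siegmund, D: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233-257. Academic Press, New York (1971)
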